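# On Learning Convex Families and Portfolios from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Over an alphabet of size $k$, Laplace's add-one estimator has expected $\chi^2$ loss at most $(k-1)/(n+1)$ after $n$ samples. We show that only convexity and dimension matter in this result. For every convex family of distributions of finite dimension $d$, on any sample space, the posterior mean under the uniform prior has expected $\chi^2$ loss at most $d/(n+1)$. For each fixed such family, the min-max loss is $d/n+o(1/n)$.

The bound follows from a deterministic leave-one-out inequality for nonnegative concave payoffs on a convex body in $\mathbb R^d$, whose constant is optimal for every $d$ and $n$. The inequality needs no model for the data. It gives expected excess risk at most $d/(\eta(n+1))$ for every $\eta$-exp-concave loss on such a body, with no boundedness, Lipschitz or smoothness assumption. In particular, in every i.i.d. market with $k$ assets, Cover's universal portfolio is within $(k-1)/(n+1)$ of the optimal growth rate in expectation. An averaged estimator tuned to a confidence level $\delta\le 1/8$ has excess risk $O\big((d+\log(2d)\log(1/\delta))/(\eta n)\big)$ with probability $1-\delta$. This order is optimal in the worst case when $n\ge d+\log(1/\delta)$.

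**Keywords:** Probability estimation, min-max loss, convex families, exp-concave losses, universal portfolios

## 1. Introduction

### 1.1. Definitions and previous results

An unknown distribution often has known structure. It may be a mixture of given components, the output of a known channel, or the outcome of a fixed measurement on an unknown quantum state. In each case the candidates form a convex set whose dimension can be far smaller than the alphabet.

A *convex family* is a convex set $\mathcal P$ of distributions on a measurable space $\mathcal X$ whose affine hull has finite dimension $d\ge1$. For convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(P\|Q)=\int q\,f(p/q)$, with the convention $0f(p/0)=p\lim_{z\to\infty}f(z)/z$. The choices $f(z)=z\log z$ and $f(z)=(z-1)^2$ give the KL and $\chi^2$ divergences. The *min-max loss* of $\mathcal P$ is

$$r^f_n(\mathcal P)\overset{\rm def}{=}\inf_Q\sup_{P\in\mathcal P}\ \mathop{\mathbb E}_{X^n\sim P}D_f\big(P\,\|\,Q(X^n)\big),$$

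where the estimator $Q$ may output any distribution on $\mathcal X$.

The simplex $\Delta_k$ of all distributions on $k$ symbols has $d=k-1$. For fixed $k$, Braess and Sauer (2004) proved $r_n^{\rm KL}(\Delta_k)=\frac{k-1}{2n}+o(\frac1n)$. Kamath, Orlitsky, Pichapati and Suresh (2015) proved

$$r_n^{\chi^2}(\Delta_k)\le\frac{k-1}{n+1}\tag{1}$$

and showed that this is tight to first order. They also found the first-order loss for smooth $f$ when all probabilities are bounded away from zero. Their proof of (1) evaluates a binomial sum for each symbol. A general mixture offers no such counts, because the component that produced a sample is not observed.

We also study a wider problem, in which the samples come from an arbitrary distribution. Let $K\subset\mathbb R^d$ be a *convex body*, that is, a compact convex set with nonempty interior. A *payoff* is a jointly measurable function $g_x(u)\in[0,\infty)$ of $x\in\mathcal X$ and $u\in K$, such that each $g_x$ is concave and not identically zero. For each interior point $c$ there is a $\kappa>0$ such that

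$$g_x(c)\ge\kappa\, g_x(u)\qquad\text{for all }x\text{ and }u,\tag{2}$$

since $c=\kappa u+(1-\kappa)u'$ for some $u'\in K$. Thus each $g_x$ is bounded, and is positive in the interior. For any distribution of $X$, the *excess loss* of $u$ is

$$\mathcal E(u)\overset{\rm def}{=}\sup_{b\in K}W(b)-W(u),\qquad W(u)\overset{\rm def}{=}\mathbb E\log\frac{g_X(u)}{g_X(c)}.$$

By (2), $\mathcal E$ is well defined without moment assumptions and does not depend on $c$. An estimator is now a map from samples to $K$. There are three main instances.

- **Investment.** Here $K=\Delta_k$, viewed in its affine hull, $x\ne0$ is a vector of nonnegative price relatives, and $g_x(u)=\langle u,x\rangle$. Then $\mathcal E(u)$ is the growth rate lost by the portfolio $u$. In a *horse race*, $X$ is the $i$th unit vector with probability $p_i$, and $\mathcal E(u)={\rm KL}(p\|u)$.
- **Misspecified density estimation.** Here $K$ parametrizes a convex family, $g_x(u)$ is the density at $x$, and the sampled distribution may lie outside the family.
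- **Exp-concave learning.** A loss $\ell(u,x)$ is $\eta$-exp-concave if $g_x=e^{-\eta\ell(\cdot,x)}$ is concave. Its excess risk is $\mathcal E/\eta$.

Excess risk of order $d/n$ is known for exp-concave losses under additional boundedness, Lipschitz or smoothness conditions (Koren and Levy, 2015; Mehta, 2017; Gonen and Shalev-Shwartz, 2018; Puchkin and Zhivotovskiy, 2023). These conditions fail even for the horse race. For that special case, Mourtada (2025) showed that the optimal KL loss at confidence $1-\delta$ has order $(k+\log k\log(1/\delta))/n$; see also van der Hoeven et al. (2025).

The closest earlier work is by Compton et al. (2026). Using covering arguments, they obtained the optimal KL rates, up to constant factors, for mixtures of $k$ arbitrary densities when the sampled distribution is itself such a mixture. Our results give the sharp constant for the stronger $\chi^2$ loss, and for logarithmic loss they hold for every sampled distribution.

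### 1.2. Relation to cumulative loss

The sum of the losses over $n$ rounds is well understood. On every sequence, the log-wealth of the universal portfolio is within $\log\binom{n+d}{d}$ of that of the best constant portfolio, where $d=k-1$ (Cover, 1991; Cover and Ordentlich, 1996). Hazan et al. (2007) proved an $O(d\log n)$ bound for general concave payoffs.

Averaging the $n$ predictions gives expected excess loss $O(d\log n/n)$. This is the best earlier bound we know of for unrestricted payoffs, or for unrestricted i.i.d. markets. Better cumulative bounds cannot remove the logarithm, since for fixed $d$ the worst-case cumulative loss does grow like $d\log n$.

We bound each round separately. Our bound after $t$ samples is $\log(1+\frac d{t+1})$, and

$$\sum_{t=0}^{n-1}\log\Big(1+\frac d{t+1}\Big)=\log\binom{n+d}{d}.$$

So for i.i.d. data the classical bound holds in expectation term by term.

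### 1.3. Add-constant estimators

Add-constant estimators can be defined without counts. For $\beta>0$, let $\Pi_\beta(\cdot\mid x^n)$ be the distribution on $K$ with Lebesgue density proportional to $\prod_{t=1}^n g_{x_t}(u)^{1/\beta}$. The *add-$\beta$ estimator* is its mean,

$$b_{+\beta}(x^n)\overset{\rm def}{=}\int_K u\;\Pi_\beta(du\mid x^n).$$

It is an interior point of $K$ and does not depend on the order of the samples.

In a horse race where symbol $i$ appears $T_i$ times, $\Pi_\beta$ is a Dirichlet distribution and the $i$th coordinate of $b_{+\beta}$ is $(T_i+\beta)/(n+k\beta)$. For investment, $b_{+1}$ is Cover's universal portfolio. For exp-concave losses it is the exponentially weighted rule of Hazan et al. (2007).

### 1.4. Results

In Section 2 we prove that for every payoff, every sequence $x^N$ and every $b\in K$,

$$\frac1N\sum_{t=1}^N\frac{g_{x_t}(b)}{g_{x_t}(b_{+1}(x^{-t}))}\le1+\frac dN,$$

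where $x^{-t}$ is the sequence with $x_t$ deleted. Theorem 3 shows that for investment this is the exact min-max value, for all $d$ and $N$.

In Section 3 we extend (1). Theorem 7 states that every convex family of dimension $d$ satisfies

$$r_n^{\chi^2}(\mathcal P)\le\frac d{n+1},\qquad\text{and, for fixed }\mathcal P,\qquad r_n^{\chi^2}(\mathcal P)=\frac dn+o\Big(\frac1n\Big).$$

The members of $\mathcal P$ may have different supports and unbounded likelihood ratios, and the boundary of $\mathcal P$ is included.

In Section 4 the sampled distribution is arbitrary. Theorem 8 gives, for every payoff,

$$\mathbb E\,\mathcal E(b_{+1}(X^n))\le\log\Big(1+\frac d{n+1}\Big).$$

Theorem 9 gives a deviation bound with explicit constants. By Corollary 15, for $\delta\le1/8$ and $n\ge d+\log(1/\delta)$, the least excess loss that can be guaranteed with probability $1-\delta$ in all $d$-dimensional problems is

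$$\Theta\Big(\frac{d+\log(2d)\log(1/\delta)}n\Big).$$

Thus no market, misspecified mixture or exp-concave loss is harder than the horse race by more than a constant factor.

In Section 5 we consider $f$ with a positive second derivative at 1. A bound proportional to $d/(n+1)$ holds for all convex families exactly when $f$ grows at most quadratically. For a fixed family with bounded likelihood ratios, the min-max loss is $f''(1)d/(2n)+o(1/n)$.

We do not determine the first-order KL constant when likelihood ratios are unbounded. There our upper and lower bounds differ by a factor of two.

## 2. Leave-one-out loss

The proof shrinks $K$ towards the comparison point $b$. Blum and Kalai (1999) and Hazan et al. (2007) used this map to bound cumulative loss. We differentiate with respect to the amount of shrinkage. A related integration by parts was used by Hartigan (2004) for a Gaussian mean restricted to a convex set.

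We use the following fact twice. For $r\ge0$ and $0<s\le1/2$, concavity in $s$ gives

$$-2\log2\le\frac{\log(1-s+sr)}s\ \uparrow\ r-1\qquad\text{as }s\downarrow0.\tag{3}$$

**Lemma 1** *For every payoff, $\beta\ge1$, $N\ge1$, $x^N\in\mathcal X^N$ and $b\in K$,*

$$\sum_{t=1}^N\frac{g_{x_t}(b)}{g_{x_t}(b_{+\beta}(x^{-t}))}\le N+\beta d.$$

**Proof** Write $g_t=g_{x_t}$, $\Pi=\Pi_\beta(\cdot\mid x^N)$ and $r_t(u)=g_t(b)/g_t(u)$. For $0<s<1$, the set $K_s=(1-s)K+sb$ is contained in $K$. The map $u\mapsto(1-s)u+sb$ has Jacobian $(1-s)^d$, and for interior $u$, concavity gives

$$g_t((1-s)u+sb)\ge g_t(u)\,\big(1-s+s\,r_t(u)\big).$$

Changing variables, we obtain

$$\Pi(K_s)\ge(1-s)^d\;\mathbb E_\Pi\prod_{t=1}^N(1-s+s\,r_t)^{1/\beta}.\tag{4}$$

The left side is at most 1, so by Jensen's inequality

$$\sum_{t=1}^N\mathbb E_\Pi\log(1-s+s\,r_t)\le-\beta d\log(1-s).$$

Divide by $s$ and let $s\downarrow0$. By (3) and monotone convergence,

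$$\sum_{t=1}^N\mathbb E_\Pi\, r_t\le N+\beta d.$$

Let $\mathbb E_{-t}$ denote expectation under $\Pi_\beta(\cdot\mid x^{-t})$. Terms with $g_t(b)=0$ vanish. For the others,

$$\mathbb E_\Pi\, r_t=g_t(b)\,\frac{\mathbb E_{-t}\,g_t^{1/\beta-1}}{\mathbb E_{-t}\,g_t^{1/\beta}}\ge\frac{g_t(b)}{\mathbb E_{-t}\,g_t}\ge\frac{g_t(b)}{g_t(b_{+\beta}(x^{-t}))}.$$

The first inequality holds because $z^{1/\beta-1}$ is convex and $z^{1/\beta}$ is concave for $\beta\ge1$. The second holds because $g_t$ is concave. Summing over $t$ proves the lemma. ■

For $\beta=1$, no estimator has a better constant.

**Lemma 2** *For every $k\ge2$, $N\ge1$ and estimator $q:\{1,\dots,k\}^{N-1}\to\Delta_k$, there are $x^N$ and $b\in\Delta_k$ with*

$$\sum_{t=1}^N\frac{b_{x_t}}{q_{x_t}(x^{-t})}\ge N+k-1,$$

*where $0/0$ is read as $0$.*

**Proof** Let $C$ be the largest value of the sum over all sequences and all vertices $b$. We may assume it is finite. Fix counts $T_1,\dots,T_k$ with sum $N-1$, and let $\bar q$ be the average of $q$ over all sequences with these counts.

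Take $b$ to be the $i$th vertex. Let $X^N$ be a uniformly random sequence with these counts and one additional $i$. Given $X_t=i$, the sequence $X^{-t}$ is uniform among those with counts $T_1,\dots,T_k$. By Jensen's inequality, the expected sum is at least $(T_i+1)/\bar q_i$. Hence $C\bar q_i\ge T_i+1$ for every $i$, and summing over $i$ gives $C\ge N-1+k$. ■

Horse races are markets, so the two lemmas solve the leave-one-out investment game.

**Theorem 3** *For all $k\ge2$ and $N\ge1$,*

$$\min_q\ \sup_{x^N}\ \max_{b\in\Delta_k}\ \frac1N\sum_{t=1}^N\frac{\langle b,x_t\rangle}{\langle q(x^{-t}),x_t\rangle}=1+\frac{k-1}N,$$

*where $q$ ranges over all portfolio rules and each $x_t$ over $\mathbb R^k_{\ge0}\setminus\{0\}$. The universal portfolio attains the minimum.*

For i.i.d. samples, all terms in Lemma 1 have the same expectation. This is the usual passage from leave-one-out to expected loss; see Forster and Warmuth (2002). Taking $N=n+1$ gives the following.

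**Corollary 4** *For every payoff, $n\ge0$, $b\in K$ and i.i.d. $X_1,\dots,X_n,X$,*

$$\mathbb E\,\frac{g_X(b)}{g_X(b_{+1}(X^n))}\le1+\frac d{n+1}.$$

## 3. $\chi^2$ divergence

We first represent a convex family by a payoff. Choose $d+1$ affinely independent members. Let $\nu$ be their sum, let $h_0,\dots,h_d$ be their densities with respect to $\nu$, and put

$$p_u=h_0+\sum_{i=1}^du_i(h_i-h_0),\qquad P_u=p_u\,\nu.$$

The set $\{u:P_u\in\mathcal P\}$ is convex and has nonempty interior. It is bounded, because $u\mapsto\int|p_u-p_0|\,d\nu$ is a norm that is at most 2 on it. Let $K$ be its closure.

Using a countable dense subset of $K$, we see that outside a single $\nu$-null set, $u\mapsto p_u(x)$ is nonnegative on $K$ and not identically zero. We discard that null set, and $g_x(u)=p_u(x)$ is then a payoff. The *Laplace estimator* of $\mathcal P$ is

$$Q_{+1}(x^n)\overset{\rm def}{=}P_{b_{+1}(x^n)}\in\mathcal P.$$

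**Lemma 5** *For every convex family of dimension $d$, every $P\in\mathcal P$ and every $n\ge0$,*

$$\mathop{\mathbb E}_{X^n\sim P}\chi^2\big(P\,\|\,Q_{+1}(X^n)\big)\le\frac d{n+1}.$$

**Proof** Let $P=P_b$. For interior $u$,

$$1+\chi^2(P_b\|P_u)=\int\frac{p_b^2}{p_u}\,d\nu=\mathop{\mathbb E}_{X\sim P_b}\frac{g_X(b)}{g_X(u)}.$$

Now apply Corollary 4. ■

We state the lower bound for general $f$, since Section 5 needs it too. It is a standard local argument, given in Appendix A.

**Lemma 6** *If $f$ is twice differentiable at $1$ with $f''(1)>0$, then every convex family of dimension $d$ satisfies*

$$\liminf_{n\to\infty}\ n\,r_n^f(\mathcal P)\ge\frac{f''(1)\,d}2.$$

For $\chi^2$ we have $f''(1)=2$, so the bounds match.

**Theorem 7** *Every convex family $\mathcal P$ of dimension $d$ satisfies $r_n^{\chi^2}(\mathcal P)\le d/(n+1)$ for all $n$. For fixed $\mathcal P$, as $n$ increases,*

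$$r_n^{\chi^2}(\mathcal P)=\frac dn+o\Big(\frac1n\Big),$$

*and the Laplace estimator attains this value.*

## 4. Logarithmic and exp-concave losses

In this section the samples are i.i.d. from an arbitrary distribution.

**Theorem 8** *For every payoff on a convex body in $\mathbb R^d$, every distribution of $X$ and every $n\ge0$,*

$$\mathbb E\,\mathcal E(b_{+1}(X^n))\le\log\Big(1+\frac d{n+1}\Big).$$

*In particular, for every convex family $\mathcal P$ of dimension $d$ and every distribution $P$ on $\mathcal X$,*

$$\mathop{\mathbb E}_{X^n\sim P}{\rm KL}\big(P\,\|\,Q_{+1}(X^n)\big)\le\inf_{P'\in\mathcal P}{\rm KL}(P\|P')+\log\Big(1+\frac d{n+1}\Big).$$

**Proof** For $b\in K$ and interior $u$, Jensen's inequality gives $W(b)-W(u)\le\log\mathbb E_X[g_X(b)/g_X(u)]$. Put $u=b_{+1}(X^n)$ and take expectations. Jensen's inequality and Corollary 4 bound the result by $\log(1+\frac d{n+1})$. Then take the supremum over $b$.

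For the second statement we may assume that the infimum is finite. Then $P\ll\nu$, and $\mathcal E(u)={\rm KL}(P\|P_u)-\inf_{b\in K}{\rm KL}(P\|P_b)$. ■

Equality holds in a horse race with a sure winner. By Lemma 6, for fixed $d$ no estimator improves the bound by more than a factor of $2+o(1)$.

For deviation bounds we average the estimates over the second half of the sample. For $n\ge2$ and $m=\lfloor n/2\rfloor$, let

$$\bar b_{+\beta}\overset{\rm def}{=}\frac1{n-m}\sum_{t=m}^{n-1}b_t,\qquad b_t\overset{\rm def}{=}b_{+\beta}(X^t).$$

**Theorem 9** *Let $n\ge2$, $\beta\ge1$, $0<\delta<1$ and $L=\log(3/\delta)$. For every payoff on a convex body in $\mathbb R^d$ and every distribution of $X$, with probability at least $1-\delta$,*

$$\mathcal E(\bar b_{+\beta})\le\frac4n\Big[\beta d+L\Big(6+\log\Big(d+\frac L\beta\Big)\Big)\Big].$$

*For $\beta=\max\{1,L/d\}$, the right side is at most $\frac4n\big[d+L(8+\log d)\big]$.*

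The proof combines a reverse martingale, a forward martingale and suffix averaging. This scheme is due to Aden-Ali et al. (2023), who used it for bounded losses in realizable problems. Our losses are unbounded. Lemmas 11 and 12 overcome this by showing that, with high probability, no outcome $x$ can make the add-$\beta$ estimator lose much against the optimum.

We begin with a normalization. Replace each $g_x$ by its upper semicontinuous hull $\lim_{s\downarrow0}g_x((1-s)u+sc)$. The hull is concave, is at least $g_x$, and agrees with $g_x$ in the interior (Rockafellar, 1970, Theorems 7.4 and 7.5). The estimators are unchanged and their excess loss does not decrease.

By (2) and Fatou's lemma, $W$ is now upper semicontinuous, so it has a maximizer $b^*$. Since $W(b^*)\ge W(c)=0$, we have $g_X(b^*)>0$ almost surely. Discard the exceptional null set and divide each $g_x$ by $g_x(b^*)$, which changes neither the estimators nor $\mathcal E$. Then, for all $x$ and $u$,

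$$g_x(b^*)=1,\qquad\mathcal E(u)=-\mathbb E\log g_X(u),\qquad\mathbb E\,g_X(u)\le1.\tag{5}$$

The last relation is the familiar optimality condition for log-optimal portfolios (Bell and Cover, 1988). To verify it, note that

$$0\ge\mathbb E\log g_X((1-s)b^*+su)\ge\mathbb E\log(1-s+s\,g_X(u)),$$

divide by $s$, and use (3).

Write $g_t=g_{X_t}$. Let $\mathcal G_t$ be the $\sigma$-field of events determined by $X^n$ that are invariant under permutations of $X_1,\dots,X_t$. These $\sigma$-fields decrease with $t$.

The first lemma controls the cumulative loss over the second half of the sample.

**Lemma 10** *Under (5), for $\beta\ge1$,*

$$\mathbb E\prod_{t=m+1}^n\frac1{g_t(b_{t-1})}\le2^{\beta d}.$$

**Proof** Conditioning on $\mathcal G_t$ averages over permutations of the first $t$ samples. So Lemma 1 with $b=b^*$ gives

$$\mathbb E\Big[\frac1{g_t(b_{t-1})}\ \Big|\ \mathcal G_t\Big]\le1+\frac{\beta d}t\le\Big(\frac{t+1}t\Big)^{\beta d}.$$

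All factors with index greater than $t$ are $\mathcal G_t$-measurable. Removing the factors in the order $t=m+1,\dots,n$ bounds the expectation by $\big(\frac{n+1}{m+1}\big)^{\beta d}\le2^{\beta d}$. ■

The next lemma bounds the advantage of the best point in hindsight over $b^*$,

$$M_t\overset{\rm def}{=}\sup_{u\in K}\prod_{j=1}^tg_j(u)\ \ge1.$$

It is a finite-sample bound of Wilks type that needs no regularity conditions. Agrawal (2020) proved a sharper bound for multinomial samples.

**Lemma 11** *Under (5), $\mathbb E\,M_t^{1/8}\le2^d$ for every $t\ge1$.*

**Proof** Let $G=\prod_{j\le t}g_j$ and $I_\alpha=\int_KG^\alpha\,du$. For $u,v\in K$, concavity gives $G(\frac{u+v}2)\ge\sqrt{G(u)G(v)}$. Restricting $I_{1/2}$ to $\frac12(K+v)$ therefore gives $I_{1/2}\ge2^{-d}G(v)^{1/4}I_{1/4}$. Hence

$$M_t^{1/4}\le2^d\,\frac{I_{1/2}}{I_{1/4}}.\tag{6}$$

We compare both integrals with one deterministic quantity. Let $A(u)=\mathbb E\sqrt{g_X(u)}$, which lies in $(0,1]$ for interior $u$, and let $V=\int_KA^t\,du$. Then $\mathbb E\,I_{1/2}=V$.

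Restricting $I_{1/4}$ to $\frac12(K+b^*)$ gives

$$I_{1/4}\ge2^{-d}\int_KH\,du,\qquad H\overset{\rm def}{=}\prod_{j\le t}\Big(\frac{1+g_j}2\Big)^{1/4}.$$

For $y\ge0$,

$$\Big(\frac2{1+y^2}\Big)^{1/4}\le\Big(\frac2{1+y}\Big)^{1/2}\le\frac12+\frac1{1+y}=1-\frac{y-1}4+\frac{(y-1)^2}{4(1+y)}\le\frac{6-3y+y^2}4.$$

Put $y=\sqrt{g_X(u)}$. By (5), the expectation of the right side is at most $\frac{7-3A}4\le2-A\le\frac1A$. By independence, $\mathbb E[1/H]\le A^{-t}$.

The Cauchy–Schwarz inequality gives $V^2\le\int_KH\,du\cdot\int_K(A^{2t}/H)\,du$. Therefore

$$\mathbb E\,\frac1{I_{1/4}}\le\frac{2^d}{V^2}\int_KA^{2t}\,\mathbb E\Big[\frac1H\Big]\,du\le\frac{2^d}V.$$

Finally, by (6) and Cauchy–Schwarz,

$$\mathbb E\,M_t^{1/8}\le2^{d/2}\sqrt{\mathbb E\,I_{1/2}\cdot\mathbb E\,I_{1/4}^{-1}}\le2^d.\qquad■$$

A bound on $M_t$ protects the estimator against all outcomes at once.

**Lemma 12** *Under (5), for every $x$ and $t$,*

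$$\frac1{g_x(b_t)}\le d+1+\frac{\log M_t}\beta.$$

**Proof** Let $\Pi=\Pi_\beta(\cdot\mid X^t)$ and $K_s=(1-s)K+sb^*$. Use (4) with $b=b^*$, together with $1-s+sr\ge r^s$ and $e^{-s}\ge1-s$. This gives

$$\Pi(K_s)\ge(1-s)^dM_t^{-s/\beta}\ge(1-s)^{d+(\log M_t)/\beta}.$$

Since $g_x$ is nonnegative and concave with $g_x(b^*)=1$, it is at least $s$ on $K_s$. Hence

$$g_x(b_t)\ge\mathbb E_\Pi\,g_x\ge\int_0^1\Pi(K_s)\,ds\ge\frac1{d+1+(\log M_t)/\beta}.\qquad■$$

**Proof of Theorem 9** We use three events, each of probability at least $1-e^{-L}=1-\delta/3$.

*Step 1: bounded losses.* We use a reverse-submartingale argument, as in Manole and Ramdas (2023). An average of $t+1$ numbers equals the mean of its leave-one-out averages. Applying this to $\log g_j(u)$ and taking suprema over $u$ gives

$$\frac{\log M_{t+1}}{t+1}\le\mathbb E\Big[\frac{\log M_t}t\ \Big|\ \mathcal G_{t+1}\Big].$$

Let $S_t=M_t^{m/(8t)}$. By Jensen's inequality, $S_n,S_{n-1},\dots,S_m$ is a nonnegative submartingale, and $\mathbb E\,S_m\le2^d$ by Lemma 11. By Doob's inequality, $\max_tS_t\le2^de^L$ with probability at least $1-e^{-L}$. Since $n-1\le2m$, on this event

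$$\log M_t\le16(d\log2+L)\tag{7}$$

for all $m\le t\le n-1$. Whenever (7) holds at time $t$, Lemma 12 gives

$$-\log g_x(b_t)\le B\overset{\rm def}{=}\log\big(16(d+L/\beta)\big)\qquad\text{for all }x.$$

*Step 2: observed losses.* Let $Y_t=-\log g_t(b_{t-1})$. By Lemma 10 and Markov's inequality, with probability at least $1-e^{-L}$,

$$\sum_{t=m+1}^nY_t\le\beta d+L.$$

*Step 3: expected losses.* This step is a standard consequence of (5) for losses bounded above; compare Grünwald and Mehta (2020). Let $\psi(y)=e^{-y}-1+y$ and $\gamma=1/(2+B)$. We claim that

$$\psi(\gamma y)\le\tfrac\gamma2\,\psi(y)\qquad\text{for }y\le B.$$

For $y\le0$, the power series gives $\psi(\gamma y)\le\gamma^2\psi(y)$, and $\gamma\le1/2$. For $0\le y\le B$, combine $\psi(\gamma y)\le\gamma^2y^2/2$ with $\psi(y)\ge y^2/(2+y)$. The latter is equivalent to $e^{-y}\ge(2-y)/(2+y)$.

If $Y\le B$ and $\mathbb E\,e^{-Y}\le1$, then $\mathbb E\,\psi(Y)\le\mathbb E\,Y$, and so

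$$\mathbb E\,e^{-\gamma Y}=1-\gamma\,\mathbb E\,Y+\mathbb E\,\psi(\gamma Y)\le e^{-\gamma\,\mathbb EY/2}.$$

Let $J_t$ indicate that (7) holds at time $t-1$, so that $J_t$ is a function of $X^{t-1}$. When $J_t=1$, the last display applies to $Y_t$ conditionally on $X^{t-1}$. By (5), the conditional mean of $Y_t$ is $\mathcal E(b_{t-1})$. Successive conditioning gives

$$\mathbb E\exp\Big(\gamma\sum_{t=m+1}^nJ_t\big(\tfrac12\mathcal E(b_{t-1})-Y_t\big)\Big)\le1.$$

Hence, with probability at least $1-e^{-L}$, the sum in the exponent is at most $(2+B)L$.

On the intersection of the three events every $J_t$ equals 1, and

$$\sum_{t=m}^{n-1}\mathcal E(b_t)\le2\big[\beta d+(3+B)L\big].$$

The first bound follows because $\mathcal E$ is convex, $n-m\ge n/2$ and $3+\log16<6$. For $\beta=\max\{1,L/d\}$, use $\beta d\le d+L$ and $L/\beta\le d$. ■

**Remark 13** Suppose that $\log g_x(u)-\log g_x(v)\le B_0$ for all $x,u,v$. Then Step 1 is unnecessary, and the proof gives $\mathcal E(\bar b_{+1})\le\frac4n[d+(3+B_0)L]$ with probability at least $1-\delta$. No Lipschitz or smoothness condition is needed.

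For unbounded losses, the factor $\log d$ cannot be removed. The next bound is due to Mourtada (2025), up to constants and the range of parameters. Appendix B gives a proof for completeness.

**Lemma 14** *There is an absolute constant $c_0>0$ with the following property. If $d\ge1$, $\delta\le1/8$ and $n\ge d+\log(1/\delta)$, then for every estimator $q$ there is a $p\in\Delta_{d+1}$ under which, with probability greater than $\delta$,*

$${\rm KL}(p\,\|\,q(X^n))\ge c_0\,\frac{d+\log(2d)\log(1/\delta)}n.$$

Let $\varepsilon_{d,n,\delta}$ be the infimum of all $\varepsilon$ with the following property: every payoff in dimension $d$ admits an estimator whose excess loss is at most $\varepsilon$ with probability at least $1-\delta$ under every distribution. Theorem 9 and Lemma 14 determine its order.

**Corollary 15** *For $d\ge1$, $\delta\le1/8$ and $n\ge d+\log(1/\delta)$,*

$$\varepsilon_{d,n,\delta}=\Theta\Big(\frac{d+\log(2d)\log(1/\delta)}n\Big),$$

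*with absolute constants. The same holds for investment in $d+1$ assets alone.*

## 5. General family of $f$-divergences

We return to samples drawn from a member of $\mathcal P$. Define

$$C_f\overset{\rm def}{=}\sup_{z\ge0,\ z\ne1}\frac{f(z)-f'(1)(z-1)}{(z-1)^2}.$$

**Theorem 16** *Let $f:[0,\infty)\to\mathbb R$ be convex and twice differentiable at $1$, with $f(1)=0$ and $f''(1)>0$.*

1. *If $f(z)=O(z^2)$ as $z\to\infty$, then $C_f<\infty$, and $r_n^f(\mathcal P)\le C_f\,d/(n+1)$ for every convex family of dimension $d$ and every $n$.*
2. *Otherwise, $\sup_d r_n^f(\Delta_{d+1})/d=\infty$ for every $n$.*
3. *Let $\mathcal P$ be a fixed convex family of dimension $d$. Suppose that $C_f=f''(1)/2$, or that there is a finite $\Lambda$ with $P\le\Lambda P'$ for all $P,P'\in\mathcal P$. Then*

$$r_n^f(\mathcal P)=f''(1)\,\frac d{2n}+o\Big(\frac1n\Big).$$

**Proof** Subtracting $f'(1)(z-1)$ from $f$ does not change $D_f$, so assume $f'(1)=0$. Then $f\ge0$.

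For the first part, the ratio defining $C_f$ is bounded near 1, on compact sets away from 1, and at infinity. Since $D_f\le C_f\,\chi^2$, Lemma 5 gives the bound.

For the second part, use the alphabet $\{0,\dots,d\}$ with $d\ge2$. On the all-zero sample, the estimator gives some symbol $j\ge1$ probability at most $1/d$. Let $p$ be uniform on $\{0,j\}$. Since $f(z)/z$ is nondecreasing for $z\ge1$, the expected loss under $p$ is at least $2^{-n}f(d/2)/d$. The function $f$ is nondecreasing on $[1,\infty)$ and is not $O(z^2)$, so $f(d/2)/d^2$ is unbounded.

For the third part, the lower bound is Lemma 6. If $C_f=f''(1)/2$, the upper bound is the first part. Otherwise use the coordinates (8) of Appendix A, and fix $\epsilon>0$.

Let $\tilde u$ be the average of $\phi$ over the first $n_0=\lceil\sqrt n\rceil$ samples. If $\{v\in K:|v-\tilde u|<\epsilon\}$ is empty, output $P_0$. If not, its closure is a convex body, and we apply the Laplace estimator of that body to the remaining samples.

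By Hoeffding's inequality, the true parameter lies in this set except with probability $o(1/n)$, uniformly over $\mathcal P$. On the exceptional event the loss is at most $\sup_{[0,\Lambda]}f<\infty$. Off that event, the ratio of the true density to the estimated one lies within $2\epsilon\Lambda\sup_x|\phi(x)|$ of 1. Hence $D_f\le(\frac12f''(1)+\theta_\epsilon)\chi^2$, where $\theta_\epsilon\to0$ as $\epsilon\to0$. Applying Lemma 5 conditionally on $\tilde u$ gives

$$r_n^f(\mathcal P)\le\Big(\frac{f''(1)}2+\theta_\epsilon\Big)\frac d{n-n_0+1}+o\Big(\frac1n\Big).$$

Let $n\to\infty$ and then $\epsilon\to0$. ■

For distributions in $\Delta_k$ whose probabilities are all at least a fixed constant in $(0,1/k)$, the third part recovers the min-max value in Theorem 10 of Kamath et al. (2015).

**Remark 17** For KL divergence, Lemma 6 and Theorem 8 place every limit point of $n\,r_n^{\rm KL}(\mathcal P)$ in $[d/2,\,d]$. The limit is $d/2$ for the full simplex, by Braess and Sauer (2004), and for families with bounded likelihood ratios. We leave open whether it is $d/2$ for every convex family.

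## Appendix A. Proof of Lemma 6

*Coordinates.* Move the origin to an interior point of $K$ and write $p_u=p_0(1+\langle u,\phi\rangle)$. Set $\phi=0$ on the discarded null set. By (2), $0\le p_u/p_0\le1/\kappa$ for all $u\in K$, so $\phi$ is bounded. Its coordinates have mean zero and are linearly independent in $L^2(P_0)$. After a linear change of parameter,

$$p_u=p_0\big(1+\langle u,\phi\rangle\big),\qquad\sup_x|\phi(x)|<\infty,\qquad\int\phi\phi^{\mathsf T}dP_0=I,\qquad\int\phi\,dP_u=u.\tag{8}$$

*A pointwise inequality.* Assume $f'(1)=0$, put $a=f''(1)$, and fix $\theta>0$. The function $\tilde f(y)=yf(1/y)$ is convex, and $\tilde f(y)=(\frac a2+o(1))(y-1)^2$ near 1. So for some $\tau\in(0,1)$,

$$\tilde f(y)\ge\frac{a(y-1)^2}{2(1+\theta)}\quad\text{if }|y-1|\le\tau,\qquad\tilde f(y)\ge\zeta\,|y-1|\quad\text{if }|y-1|\ge\tau,$$

where $\zeta=a\tau/(2(1+\theta))$. In both ranges, $\tilde f(y)\ge h(y-1)-\frac{1+\theta}{2a}h^2$ whenever $|h|\le\zeta$. Thus, for all $p,q\ge0$ and $|h|\le\zeta$,

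$$q\,f(p/q)\ge h(q-p)-\frac{1+\theta}{2a}\,h^2p.\tag{9}$$

The cases $p=0$ and $q=0$ follow by taking limits, using $f(0)\ge f(0+)$.

*Reduction to squared error.* Choose a cube $U=[-\epsilon,\epsilon]^d$ in the interior of $K$ so small that, for all $u,v\in U$,

$$\frac1{1+\theta}\le\frac{p_u}{p_0}\le1+\theta,\qquad a\,|\langle v-u,\phi\rangle|\le\zeta.$$

Given any distribution $Q$, let $z=\int\phi\,dQ$, and let $\hat u$ be the Euclidean projection of $z$ onto $U$. For $u\in U$, integrate (9) with $h=\langle w,\phi\rangle$, where $w=a(\hat u-u)/(1+\theta)^2$. This gives

$$D_f(P_u\|Q)\ge\langle w,z-u\rangle-\frac{(1+\theta)^2}{2a}|w|^2\ge\frac a{2(1+\theta)^2}\,|\hat u-u|^2.$$

The last step uses $\langle\hat u-u,z-u\rangle\ge|\hat u-u|^2$, a property of projections onto convex sets.

*Bayes risk.* Give the coordinates of $u$ independent priors with density $\epsilon^{-1}\cos^2(\pi u_i/2\epsilon)$ on $[-\epsilon,\epsilon]$. This density has Fisher information $\pi^2/\epsilon^2$. The Fisher information of one sample about $u_i$ is $\int\phi_i^2p_0^2/p_u\,d\nu\le1+\theta$.

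The van Trees inequality (Gill and Levit, 1995) applies to a smooth scalar model with a smooth prior that vanishes at the endpoints. It states that the Bayes squared error is at least the reciprocal of the sum of the prior information and the average sample information. We apply it to each coordinate with the others held fixed, and obtain

$$r_n^f(\mathcal P)\ge\frac a{2(1+\theta)^2}\cdot\frac d{n(1+\theta)+\pi^2/\epsilon^2}.$$

Multiply by $n$, let $n\to\infty$, and then let $\theta\to0$. ■

## Appendix B. Proof of Lemma 14

It suffices to prove the two terms separately.

*The term $\log(2d)\log(1/\delta)/n$.* Use the alphabet $\{0,\dots,d\}$ and let $\epsilon=1-(2\delta)^{1/n}$. The assumptions on $n$ and $\delta$ give $\epsilon\ge\log(1/\delta)/(3n)$. Let $q$ be the output on the all-zero sample.

Suppose first that $1-q_0\ge e^{-2}\epsilon\sqrt d$. Take $p$ concentrated at 0. With probability one, the loss is

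$$-\log q_0\ge e^{-2}\epsilon\sqrt d\ge e^{-2}\epsilon\big(1+\tfrac12\log d\big).$$

Otherwise $q_j\le e^{-2}\epsilon/\sqrt d$ for some $j\ge1$. Take $p_0=1-\epsilon$ and $p_j=\epsilon$, so that the all-zero sample has probability $2\delta$. Every term of ${\rm KL}(p\|q)=\sum_i\big(p_i\log\frac{p_i}{q_i}-p_i+q_i\big)$ is nonnegative. On that sample, the loss is therefore at least

$$\epsilon\log\frac\epsilon{q_j}-\epsilon\ge\epsilon\big(1+\tfrac12\log d\big).$$

*The term $d/n$.* This is Assouad's argument. Form $r=\lfloor(d+1)/2\rfloor$ disjoint pairs of symbols and let $\tau=\sqrt{r/(6n)}\le1/2$. Give pair $i$ the probabilities $(1\pm\sigma_i\tau)/(2r)$, where the $\sigma_i$ are independent uniform signs.

Two sample distributions that differ in one sign have KL divergence

$$\frac{n\tau}r\log\frac{1+\tau}{1-\tau}\le\frac{3n\tau^2}r=\frac12.$$

By Pinsker's inequality their total variation distance is at most $1/2$. So every guess of $\sigma_i$ is wrong with probability at least $1/4$.

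Guess each sign by comparing the two entries of $q(X^n)$ in its pair. The fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7>\delta$. The same then holds for some fixed choice of signs.

Each wrong guess contributes at least $\tau/r$ to $\|p-q\|_1$. On this event, Pinsker's inequality gives

$${\rm KL}(p\|q)\ge\frac12\Big(\frac\tau8\Big)^2=\frac r{768\,n}\ge\frac d{1536\,n}.\qquad■$$
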